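# Label Propagation on Arbitrary Graphs: Exploiting Pointwise Smoothness Optimally

Claude

*Autonomous unpublished manuscript*

Three sections follow: 1) *Technical Proofs:* the smallest error attainable under pointwise smoothness on any given graph, and how close label propagation comes to it; 2) *Additional Discussion:* earlier work and the scope of the results; 3) *Additional Examples:* two worked cases that illustrate the bounds.

## 1 Technical Proofs

Fang et al. (2014) require the label distribution of each point to be nearly indistinguishable from that of a random neighbor, and use this requirement to motivate a random-walk learner. We ask whether any learner can do better than a random walk. The answers below hold for every weighted graph on $n$ points, every number of labels, and every number of classes.

- **At each point, propagation is optimal.** Averaging labels along a suitably stopped walk comes within a factor of 27 of the minimax error (Proposition 3). Up to a constant, that error is an explicit function of the transition probabilities (Proposition 1).
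- **Averaged over the points, the price of propagation is $\Theta(\log n)$.** The same rule never loses more than a factor $O(\log n)$, and on some graphs every averaging rule loses $\Omega(\log n)$ (Proposition 7).
- **Negative weights remove this loss.** A spectral filter of a reweighted Laplacian is optimal on average up to an absolute constant (Proposition 5).

Throughout, $\mathcal X$ has $n\ge2$ points, and $W$ is symmetric and nonnegative with $Z_x=\sum_zW_{xz}>0$. Put $\mu(x)=Z_x/\sum_zZ_z$ and $P(x,z)=W_{xz}/Z_x$. We write $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$, with norm $\|\cdot\|$ and distance $\operatorname{dist}$. The operator $P$ is self-adjoint and contracts every $L^p(\mu)$ norm. Inequalities between functions are pointwise.

The set of classes $\mathcal Y$ is finite with at least two elements. On $\mathbb R^{\mathcal Y}$, $|\cdot|$ is the Euclidean norm, $u$ is the uniform distribution, and $e_y$ is the point mass at $y$.

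### 1.1 Smoothness and Propagation

DEFINITION 1 (MINIMAX ERROR): Fix $\alpha\in(0,1)$. The label distributions $\eta(x)=p(Y|X=x)$ are *$\alpha$-smooth* if

$$\tfrac12\sum_y|\eta_y(x)-P\eta_y(x)|\le\alpha,\quad\forall x. \tag{1}$$

A learner knows $W$ and $\alpha$, and receives $\ell\ge1$ independent pairs with $X_i\sim\mu$ and $Y_i\sim\eta(X_i)$. The *pointwise* and *overall* minimax errors are given by

$$R(x)^2=\inf_{\hat\eta}\sup_\eta\mathbb E|\hat\eta(x)-\eta(x)|^2,\qquad \bar R^2=\inf_{\hat\eta}\sup_\eta\sum_x\mu(x)\,\mathbb E|\hat\eta(x)-\eta(x)|^2,$$

where $\hat\eta$ ranges over all learners and $\eta$ over all $\alpha$-smooth functions. ■

Set $\delta=\ell^{-1/2}$, $Q=(1-\alpha)P$ and $L=I-Q$. Let $V_0,V_1,\ldots$ be the walk with kernel $Q$. Each step kills it with probability $\alpha$, and every function is taken to be zero at a killed walk.

DEFINITION 2 (PROPAGATION RULE): A *rule* at $x$ is a function $\rho:\mathcal X\to[0,1]$. The walk starts at $x$, and on each visit to $z$ it stops with probability $\rho(z)$. Let $\nu(z)$ be the probability of stopping at $z$, let $q$ be the probability of being killed first, and put $k=\nu/\mu$. The rule predicts

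$$\hat\eta(x)=\frac{q\,u+\frac1\ell\sum_ik(X_i)\,e_{Y_i}}{q+\frac1\ell\sum_ik(X_i)}, \tag{2}$$

or $u$ if the denominator is zero. A rule is *optimal* if it attains

$$\omega(x)\triangleq\min_\rho\ \big(q+\delta\|k\|\big). \tag{3}$$

■

Let $v(z)$ be the expected number of steps attempted from $z$. Then $q=\alpha\sum_zv(z)$, and $v+\nu=\mathbf 1_x+vQ$ as row vectors. Conversely, every nonnegative solution $(v,\nu)$ of this equation comes from the rule $\rho=\nu/(v+\nu)$, because the linear system for the visit counts of a rule has a unique solution. Thus Eq. 3 is a second-order cone program over a compact polytope in $2n$ variables. The same equation gives, for every $f$,

$$f(x)=\langle k,f\rangle+\sum_zv(z)\,Lf(z). \tag{4}$$

We will compare the two-sided and one-sided classes

$$\mathcal F=\{f:|Lf|\le\alpha\},\qquad\mathcal G=\{g\ge0:Lg\le\alpha\},\qquad\mathcal G_\delta=\{g\in\mathcal G:\|g\|\le\delta\}.$$

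Call the members of $\mathcal G$ *traps*. A typical trap is $\alpha$ times the expected time to leave a set.

PROPOSITION 1 (VALUE OF PROPAGATION): For $\phi\ge0$, let $c_t=\min\{\alpha,(\phi-\alpha t)_+\}$ and $\mathcal S\phi=\sum_{t\ge0}Q^tc_t$.

(a) $\omega(x)=\max_{g\in\mathcal G_\delta}g(x)$.

(b) $\mathcal S\phi\in\mathcal G$ and $\|\mathcal S\phi\|\le\|\phi\|$.

(c) $\Psi(x)\le\omega(x)\le2\Psi(x)$, where

$$\Psi(x)=\inf_{r>0}\Big\{\frac r\ell+\sum_z\max_{a\ge0}\int_0^a\big(Q^{\lfloor b/\alpha\rfloor}(x,z)-2r\mu(z)b\big)\,db\Big\}. \tag{5}$$

■

PROOF: (a) By Eq. 4, every trap $g$ and every rule satisfy

$$g(x)\le q+\|k\|\,\|g\|. \tag{6}$$

This gives one inequality. For the other, write $\delta\|k\|$ as the maximum of $\langle k,\phi\rangle$ over $\phi\ge0$ with $\|\phi\|\le\delta$. By the minimax theorem, a single such $\phi$ satisfies $q+\langle k,\phi\rangle\ge\omega(x)$ for all rules.

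Let $g$ be the fixed point of the sup-norm contraction $g\mapsto\min\{\phi,\alpha+Qg\}$. Then $g\in\mathcal G_\delta$, and $Lg=\alpha$ wherever $g<\phi$. For the rule that stops exactly on $\{g=\phi\}$, Eq. 4 reads $g(x)=q+\langle k,\phi\rangle\ge\omega(x)$.

(b) The functions $c_t$ are nonincreasing in $t$ and sum to $\phi$. Hence

$$L\mathcal S\phi=c_0-\sum_{t\ge1}Q^t(c_{t-1}-c_t)\le\alpha.$$

For $s<t$ we have $c_s=\alpha$ wherever $c_t>0$, so $\langle Q^sc_s,Q^tc_t\rangle\le\alpha\langle1,c_t\rangle=\langle c_s,c_t\rangle$. Also $\|Q^tc_t\|\le\|c_t\|$. Expanding $\|\mathcal S\phi\|^2$ gives the norm bound.

(c) The sum over $z$ in Eq. 5 equals $\max_{\phi\ge0}(\mathcal S\phi(x)-r\|\phi\|^2)$. By (b) and Eq. 6, it is at most $q+\|k\|^2/4r$ for every rule. Optimizing over $r$ and the rule gives $\Psi\le\omega$.

Now take $g\in\mathcal G_\delta$ with $g(x)=\omega(x)$, and let

$$\tau=\min\{t:g(V_t)\le\alpha(t+1)\}.$$

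This time is bounded, and $g(V_t)+\alpha t$ is a submartingale. Therefore

$$\omega(x)\le\mathbb E_x[g(V_\tau)+\alpha\tau]. \tag{7}$$

Define $c_t$ from $\phi=g$. Then $c_t(V_t)=\alpha$ for $t<\tau$, and $g(V_\tau)\le\alpha\tau+c_\tau(V_\tau)$. So the right side of Eq. 7 is at most $2\mathcal Sg(x)$. Finally, $\mathcal Sg(x)\le\Psi(x)$ because $\|g\|^2\le1/\ell$. ■

### 1.2 Restoring Smoothness

By Proposition 1(a), traps are the only obstacles to propagation. To obstruct arbitrary learners we need functions that obey the two-sided constraint. The next result produces them at a cost that does not depend on the graph.

PROPOSITION 2 (SMOOTH APPROXIMATION):

(a) For $g\in\mathcal G$ and $\Lambda\ge1$, there is $f\in\Lambda\mathcal F$ with

$$f\ge g,\qquad\|f\|^2\le(1+1/\Lambda)\|g\|^2,\qquad\|f-g\|^2\le\|g\|^2/\Lambda.$$

(b) Suppose finitely many real functions $g_j$ satisfy $\sum_j(Lg_j)^2\le\alpha^2$. Let $h=\sum_j\epsilon_jg_j$ with independent uniform signs. Then

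$$\mathbb E\operatorname{dist}(h,90\mathcal F)^2\le\tfrac1{25}\sum_j\|g_j\|^2.$$

■

PROOF: (a) Let $f$ be the fixed point of the contraction $f\mapsto\max\{g,Qf-\Lambda\alpha\}$, and let $C=\{f=g\}$. We have $Lf\ge-\Lambda\alpha$ everywhere, with equality off $C$. On $C$, $Lf=g-Qf\le Lg\le\alpha$. Thus $f\in\Lambda\mathcal F$. Moreover,

$$0\overset1\le\langle f^2,Lf\rangle\overset2\le\alpha\|\mathbf 1_Cg\|^2-\Lambda\alpha\|\mathbf 1_{C^c}f\|^2.$$

Step 1 is Hölder's inequality together with the contraction of $L^3(\mu)$ by $Q$. Step 2 inserts the bounds on $Lf$. This proves the bound on $\|f\|^2$. The last claim follows from $(f-g)^2\le f^2-g^2$.

(b) Let $\sigma=(\sum_jg_j^2)^{1/2}$. Applying the triangle inequality to $g_j=Qg_j+Lg_j$ gives $\sigma\le Q\sigma+\alpha$, so $\sigma$ is a trap. By (a), there is $w\in\mathcal F$ with $w\ge\sigma$ and $\|w\|^2\le2\|\sigma\|^2$.

Put $T=w/2\alpha$ and

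$$B=I+TL=(1+T)\Big(I-\frac T{1+T}Q\Big),$$

where functions act by multiplication. The Neumann series shows that $B^{-1}$ has nonnegative entries. Since $Bw\ge w/2$, we obtain

$$B^{-1}w\le2w. \tag{8}$$

At each point, $\xi=Bh$ is a sum of independent signs with standard deviation at most $\sigma+w/2\le3w/2$. Hence $\mathbb E\xi^4\le3(3w/2)^4\le16w^4$. Let $\xi'$ be $\xi$ clipped to $[-15w,15w]$, and set $f=B^{-1}\xi'$.

By Eq. 8, $|f|\le30w$. Where $w>0$, we have $|Lf|=|\xi'-f|/T\le90\alpha$. Where $w=0$, we have $|Lf|=|Qf|\le30Qw=30|Lw|\le30\alpha$. So $f\in90\mathcal F$.

Where $w>0$, $|\xi-\xi'|\le\xi^2/(60w)$, and elsewhere $\xi=\xi'=0$. Thus $(\mathbb E(\xi-\xi')^2)^{1/2}\le w/15$. Minkowski's inequality and Eq. 8 give $(\mathbb E(h-f)^2)^{1/2}\le2w/15$. Therefore $\mathbb E\|h-f\|^2\le\frac8{225}\|\sigma\|^2\le\frac1{25}\|\sigma\|^2$. ■

### 1.3 Pointwise Error Analysis

PROPOSITION 3 (OPTIMALITY OF PROPAGATION): On every graph and at every point $x$, the prediction $\hat\eta(x)$ of an optimal rule satisfies

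$$\frac{\omega(x)}9\le R(x)\le\sup_\eta\big(\mathbb E|\hat\eta(x)-\eta(x)|^2\big)^{1/2}\le3\,\omega(x). \tag{9}$$

■

PROOF: We begin with the upper bound. If $\eta$ is $\alpha$-smooth, then

$$|L(\eta-u)|=|(1-\alpha)(\eta-P\eta)+\alpha(\eta-u)|\le3\alpha. \tag{10}$$

Let $N$ and $N_0$ be the numerator and denominator in Eq. 2, so that $\mathbb EN_0=1$. Then

$$\begin{aligned}|\hat\eta(x)-\eta(x)|&\overset1\le|1-N_0|+|N-\mathbb EN|+|\mathbb EN-\eta(x)|\\&\overset2\le|1-N_0|+|N-\mathbb EN|+3q.\end{aligned}$$

Step 1 uses $N=N_0\hat\eta(x)$ and $|\hat\eta(x)|\le1$. In step 2, Eq. 4 gives $\eta(x)-\mathbb EN=\sum_zv(z)L(\eta-u)(z)$, to which we apply Eq. 10. Each of the two random terms has second moment at most $\|k\|^2/\ell$. So the error is at most $2\delta\|k\|+3q\le3\omega(x)$.

For the lower bound, note that $f\in\mathcal F$ implies $\max|f|\le(1-\alpha)\max|f|+\alpha$, so $|f|\le1$. Define

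$$\eta^f=\Big(\frac12+\frac f4,\ \frac12-\frac f4,\ 0,\ldots,0\Big).$$

At each point, $D=L\eta^f/\alpha$ is a probability distribution. Hence

$$\eta^f=(1-\alpha)P\eta^f+\alpha D, \tag{11}$$

and $\eta^f$ is $\alpha$-smooth. Any learner yields the estimate $\hat f=2(\hat\eta_1-\hat\eta_2)$, which satisfies

$$|\hat f-f|^2\le8|\hat\eta-\eta^f|^2. \tag{12}$$

For one labeled pair, the Kullback–Leibler divergence between the models $f,f'\in\mathcal F$ is at most their $\chi^2$ divergence, which is at most $\|f-f'\|^2/3$. Suppose $\|f-f'\|\le\sqrt2\,\delta$. By Pinsker's inequality, the two laws of the whole sample are within $1/\sqrt3<0.6$ in total variation.

For a statistic $T$ and vectors $a,a'$ in any Euclidean space, $|T-a|^2+|T-a'|^2\ge|a-a'|^2/2$. Integrating against the minimum of the two laws gives

$$\tfrac12\big(\mathbb E_f|T-a|^2+\mathbb E_{f'}|T-a'|^2\big)\ge|a-a'|^2/10. \tag{13}$$

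Propositions 1(a) and 2(a), with $\Lambda=1$, supply $f\in\mathcal F$ with $f(x)\ge\omega(x)$ and $\|f\|\le\sqrt2\,\delta$. Take $f'=0$, $T=\hat f(x)$, $a=f(x)$ and $a'=0$. Eq. 12 and 13 give $R(x)^2\ge\omega(x)^2/80$. ■

### 1.4 Overall Error Analysis

The hard function in Proposition 3 depends on $x$. For the overall error, we need functions that are hard at many points together. The following form of Assouad's argument allows them to be only approximately smooth.

PROPOSITION 4 (CUBE OF ALTERNATIVES): Let $h_\epsilon$, $\epsilon\in\{\pm1\}^J$, be functions, and let $\Pi_1,\ldots,\Pi_J$ be orthogonal projections with mutually orthogonal ranges. Suppose that whenever $\epsilon,\epsilon'$ differ exactly in coordinate $j$,

$$\|h_\epsilon-h_{\epsilon'}\|\le2\delta,\qquad\|\Pi_j(h_\epsilon-h_{\epsilon'})\|\ge b_j\ge0.$$

Put $b=(\sum_jb_j^2)^{1/2}$. If $\Lambda\ge2$ and $\mathbb E\operatorname{dist}(h_\epsilon,\Lambda\mathcal F)^2\le b^2/100$ for uniform $\epsilon$, then $\bar R\ge b/(15\Lambda)$. ■

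PROOF: Let $f_\epsilon$ be the point of $\mathcal F$ nearest to $h_\epsilon/\Lambda$. Projection onto a closed convex set does not increase distances, so neighboring $f_\epsilon$ are within $\delta$ of each other. Draw $\epsilon$ uniformly and generate the labels from $\eta^{f_\epsilon}$. Pairing the sign vectors along coordinate $j$ and applying Eq. 13 gives

$$\mathbb E\|\Lambda\hat f-h_\epsilon\|^2\ge\sum_j\mathbb E\|\Pi_j(\Lambda\hat f-h_\epsilon)\|^2\ge b^2/10.$$

By the triangle inequality, $\Lambda(\mathbb E\|\hat f-f_\epsilon\|^2)^{1/2}\ge b/\sqrt{10}-b/10\ge b/5$. Eq. 12 finishes the proof, as $5\sqrt8<15$. ■

PROPOSITION 5 (OVERALL ERROR): For a function $\beta\ge0$, let $K_\beta=(I-L\beta L)_+$, where the positive part is taken on eigenvalues. Consider the convex program

$$\Phi=\min_{\beta\ge0}\Big\{\alpha^2\langle1,\beta\rangle+\frac1\ell\operatorname{tr}K_\beta^2\Big\}. \tag{14}$$

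On every graph, $\sqrt\Phi/1000\le\bar R\le3\sqrt\Phi$. With $K=K_\beta$ at a minimizer, the upper bound is achieved by

$$\hat\eta=u+\frac1\ell\sum_i\frac{K\mathbf 1_{X_i}}{\mu(X_i)}\,(e_{Y_i}-u). \tag{15}$$

■

PROOF: The estimator has mean $u+K(\eta-u)$. Its total variance is at most $\frac1\ell\sum_z\|K\mathbf 1_z\|^2/\mu(z)=\frac1\ell\operatorname{tr}K^2$. Since $(I-K)^2\preceq L\beta L$, its squared bias is at most $\langle\beta,|L(\eta-u)|^2\rangle$. By Eq. 10, this is at most $9\alpha^2\langle1,\beta\rangle$, which proves the upper bound.

The objective in Eq. 14 is convex, coercive and continuously differentiable. At a minimizer, take an orthonormal eigenbasis $\phi_j$ of $L\beta L$, and write $K\phi_j=\lambda_j\phi_j$ with $\lambda_j\in[0,1]$. Set $g_j=\delta\sqrt{\lambda_j}\,\phi_j$. The partial derivative of the objective in $\beta(x)$ is

$$\mu(x)\Big(\alpha^2-2\sum_j(Lg_j)(x)^2\Big).$$

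It is nonnegative, so $\sum_j(Lg_j)^2\le\alpha^2$. It vanishes wherever $\beta(x)>0$, so

$$\alpha^2\langle1,\beta\rangle=2\sum_j\langle g_j,L\beta Lg_j\rangle=2\delta^2\sum_j\lambda_j(1-\lambda_j).$$

Consequently $\Phi=\delta^2\sum_j(2\lambda_j-\lambda_j^2)\le2\sum_j\|g_j\|^2$.

Apply Proposition 4 to $h_\epsilon=\sum_j\epsilon_jg_j$, with $\Pi_j$ the projection onto $\phi_j$ and $b_j=2\|g_j\|\le2\delta$. Proposition 2(b) verifies its last hypothesis with $\Lambda=90$. As $b^2\ge2\Phi$, we get $\bar R\ge\sqrt{2\Phi}/1350\ge\sqrt\Phi/1000$. ■

### 1.5 Price of Propagation

It remains to compare $\|\omega\|$ with $\bar R$. We first build one function, of norm $O(\bar R)$, that covers half of every small trap. A walk that lingers in a small set must then often visit points where this function is large.

PROPOSITION 6 (COVERING): There is a function $G\ge0$ with the following properties.

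(a) $\|\min\{g,G\}\|^2\ge\frac12\|g\|^2$ for all $g\in\mathcal G_\delta$.

(b) $\|G\|\le10^5\bar R$.

(c) Let $\gamma\ge\alpha$, $\kappa=\alpha/\gamma$ and $U=\{G>\gamma\}$. If $A\subseteq\mathcal X$ satisfies $9\gamma^2\mu(A)\le\delta^2$, then for all $z$ and $t\ge1$,

$$\mathbb P_z\Big(V_0,\ldots,V_t\in A,\ \sum_{i=0}^t\mathbf 1_U(V_i)\le\frac t{576}\Big)\le\sqrt{\frac{\mu(A)}{\mu(z)}}\;e^{-\kappa t/576}. \tag{16}$$

■

PROOF: By compactness, choose $g_1,\ldots,g_n\in\mathcal G_\delta$ to maximize

$$\big\|\max_jg_j\big\|^2-\tfrac12\sum_j\|g_j\|^2,$$

and put $G=\max_jg_j$. A longer list cannot do better, since it can be pruned to $n$ members without changing its pointwise maximum.

(a) Appending $g$ to the list shows that $\|\max\{g,G\}\|^2-\|G\|^2\le\frac12\|g\|^2$. Now use $\max\{g,G\}^2+\min\{g,G\}^2=g^2+G^2$.

(b) Let $d_j=G-\max_{i\ne j}g_i$. These functions have disjoint supports, and $G=g_j$ on the support of $d_j$. Replacing $g_j$ by zero cannot improve the objective, so

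$$\tfrac12\|g_j\|^2\le\|G\|^2-\|G-d_j\|^2\le2\langle d_j,g_j\rangle.$$

Thus $b_j\triangleq\|d_j\|\ge\|g_j\|/4$, and $b^2=\sum_jb_j^2\ge\|G\|^2/16$.

Let $h_\epsilon=\max\{g_j:\epsilon_j=1\}$, with the empty maximum equal to zero. Flipping $\epsilon_j$ changes $h_\epsilon$ by at least $d_j$ and at most $g_j$. A maximum of traps is a trap, so Proposition 2(a) gives

$$\operatorname{dist}(h_\epsilon,1600\mathcal F)^2\le\|G\|^2/1600\le b^2/100.$$

Proposition 4, with $\Pi_j$ the restriction to the support of $d_j$, yields $\bar R\ge\|G\|/96000$.

(c) Define the inner product $\mathcal E(\phi,\psi)=\langle\phi,(L+\kappa\mathbf 1_U)\psi\rangle$. Its quadratic form is

$$\mathcal E(\phi)=\tfrac12\sum_{x,z}\mu(x)Q(x,z)(\phi(x)-\phi(z))^2+\alpha\|\phi\|^2+\kappa\|\mathbf 1_U\phi\|^2. \tag{17}$$

We will bound $\mathcal E$ from below on functions supported in $A$, and then convert that bound into Eq. 16.

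First, take a nonempty $B\subseteq A$. Let $w$ vanish off $B$ and solve $(L+\kappa\mathbf 1_U)w=\alpha$ on $B$. The Neumann series gives $w\ge0$, so $w$ is a trap. Also $\mathcal E(w)=\alpha\langle1,w\rangle$, and hence $\|\mathbf 1_Uw\|^2\le\gamma\langle1,w\rangle$.

Put $\theta=\min\{1,\delta/\|w\|\}$, $a=\theta\|w\|$ and $c=\gamma\sqrt{\mu(B)}$. Applying (a) to $\theta w$ gives

$$a^2/2\le\|\mathbf 1_U\theta w\|^2+\gamma^2\mu(B)\le ac+c^2.$$

So $a<3c\le\delta$. This forces $\theta=1$, and then $\langle1,w\rangle\le3\gamma\mu(B)$. For $\psi$ supported in $B$ we have $\mathcal E(w,\psi)=\alpha\langle1,\psi\rangle$, so Cauchy–Schwarz yields

$$\kappa\langle1,\psi\rangle^2\le3\mu(B)\,\mathcal E(\psi). \tag{18}$$

Next, let $\phi\ge0$ be supported in $A$. For $i\in\mathbb Z$, put $\phi_i=\min\{(\phi-2^i)_+,2^i\}$ and $a_i=\mu(\phi>2^i)$. The sum $\Sigma=\sum_i4^ia_i$ is finite, and $\|\phi\|^2\le3\Sigma$. We have

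$$\frac\Sigma4=\sum_i4^ia_{i+1}\overset1\le\sum_i2^i\langle1,\phi_i\rangle\overset2\le\sum_i2^i\sqrt{3a_i\mathcal E(\phi_i)/\kappa}\overset3\le\sqrt{3\Sigma\,\mathcal E(\phi)/\kappa}.$$

Step 1 holds because $\phi_i=2^i$ on $\{\phi>2^{i+1}\}$. Step 2 is Eq. 18. Step 3 uses Cauchy–Schwarz and $\sum_i\mathcal E(\phi_i)\le\mathcal E(\phi)$. The latter follows from Eq. 17, since the $\phi_i$ are nonnegative, nondecreasing functions of $\phi$ that sum to $\phi$. We conclude that

$$\kappa\|\phi\|^2\le144\,\mathcal E(\phi). \tag{19}$$

Finally, let $\chi=\mathbf 1_A(1+\kappa\mathbf 1_U)^{-1/2}$ and $M=\chi Q\chi$. For $\psi\ge0$, Eq. 19 and $\kappa\le1$ give

$$\langle\psi,M\psi\rangle=\|\mathbf 1_A\psi\|^2-\mathcal E(\chi\psi)\le(1-\kappa/288)\|\psi\|^2.$$

As $M$ is self-adjoint with nonnegative entries, its operator norm is at most $e^{-\kappa/288}$. Therefore

$$\mathbb E_z\prod_{i=0}^t\chi(V_i)^2=\chi(z)\,(M^t\chi)(z)\le\sqrt{\mu(A)/\mu(z)}\;e^{-\kappa t/288}.$$

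On the event in Eq. 16, the product is at least $e^{-\kappa t/576}$. Markov's inequality completes the proof. ■

Call a learner *averaging* if $\hat\eta(x)=w_0u+\sum_iw_ie_{Y_i}$, with nonnegative weights that sum to one. The weights may depend on the graph, on $x$ and on $X_1,\ldots,X_\ell$, but not on the labels. This covers Eq. 2, the harmonic solution, nearest neighbors, and smoothing by any nonnegative kernel.

PROPOSITION 7 (PRICE OF PROPAGATION):

(a) There is an absolute constant $C$ such that, on every graph, using an optimal rule at each point gives overall error at most $3\|\omega\|\le C\bar R\log n$.

(b) There is an absolute constant $c>0$ with the following property. For arbitrarily large $n$, there are a graph, $\alpha$ and $\ell$ for which every averaging learner has worst-case overall error at least $c\bar R\log n$. ■

PROOF: (a) The bound $3\|\omega\|$ follows from Proposition 3. Let $m=\lceil1152\ln n\rceil$, and let $t$ range over $m,2m,4m,\ldots$. Fix $x$, and take $g$ and $\tau$ as in Eq. 7. Splitting $\mathbb E_x\tau=\sum_{s\ge0}\mathbb P_x(\tau>s)$ into the blocks $[0,2m)$ and $[2t,4t)$, we obtain

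$$\omega(x)\le\alpha+2\alpha\,\mathbb E_x\tau\le5\alpha m+4\sum_t\alpha t\,\mathbb P_x(\tau>2t). \tag{20}$$

If $\tau>2t$, then $V_t,\ldots,V_{2t}$ all lie in $A=\{g>\alpha t\}$. Since $\mu(A)\le\delta^2/(\alpha t)^2$, Proposition 6(c) applies with $\gamma=\alpha t/m$, for which $\kappa t=m$.

Put $r_{tz}=\alpha t\sqrt{\mu(z)}/\delta$, which is at most 1 for $z\in A$. The probability in Eq. 16 is at most $\min\{1,n^{-2}/r_{tz}\}\le1/(n\sqrt{r_{tz}})$. Use this bound from time $t$ when the walk visits $U$ at most $t/576$ times during $[t,2t]$, and use Markov's inequality otherwise. This gives

$$\mathbb P_x(\tau>2t)\le\sum_{z:\,r_{tz}\le1}\frac{Q^t(x,z)}{n\sqrt{r_{tz}}}+\frac{576}t\sum_{s=t}^{2t}Q^s\mathbf 1_{\{G>\alpha t/m\}}(x). \tag{21}$$

The right side no longer involves $g$, so we can take norms in $x$. Multiply its two terms by $\alpha t$, sum over $t$, and call the results $E_1(x)$ and $E_2(x)$.

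For the first term, $\|Q^t\mathbf 1_z\|\le\sqrt{\mu(z)}$, and $r_{tz}$ doubles from each $t$ to the next. Hence

$$\|E_1\|\le\frac\delta n\sum_z\ \sum_{t:\,r_{tz}\le1}\sqrt{r_{tz}}\le4\delta.$$

For the second term, each $s$ lies in at most two windows $[t,2t]$. If $s\le2t$ and $G>\alpha t/m$, then $3mG>\alpha(s+1)$. Thus $E_2\le1152\,\mathcal S(3mG)$, and Proposition 1(b) gives $\|E_2\|\le3456\,m\|G\|$.

Two applications of Proposition 6(a) control what is left. The constant function $\delta\le1$ belongs to $\mathcal G_\delta$, so $\delta\le\sqrt2\|G\|$. The function $\min\{\omega(x),\alpha\}\mathbf 1_x$ is a trap lying below $g$, so $\min\{\omega(x),\alpha\}\le\sqrt2\,G(x)$.

Eq. 20 implies $\omega\le5m\min\{\omega,\alpha\}+4E_1+4E_2$. Therefore $\|\omega\|\le14000\,m\|G\|$, and Proposition 6(b) gives the claim.

(b) Take the hypercube graph on $\{\pm1\}^d$, with two classes, $\alpha=1/d$ and $\ell=\lceil e^{d/10}\rceil$. The eigenvalues of $L$ are $1-(1-\alpha)(1-2i/d)\ge\min\{1,2i/d\}$, with multiplicities $\binom di$. For $\beta\equiv2500$, only $i<d/100$ contributes to the trace in Eq. 14. Hence

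$$\Phi\le2500/d^2+(100e)^{d/100}/\ell=O(d^{-2}),$$

and $\bar R=O(1/d)$.

Write $\eta=(\frac{1+f}2,\frac{1-f}2)$. Each coordinate function $f(x)=x_j$ has $|f-Pf|=2/d$, so it gives an $\alpha$-smooth $\eta$ with deterministic labels. An averaging learner estimates $f(x)$ by $\sum_iw_iX_{ij}$, with weights that do not depend on $j$. Its absolute error, averaged over $j$, is

$$1-\sum_iw_i\,\frac{x\cdot X_i}d.$$

By Hoeffding's inequality, all $x\cdot X_i\le d/2$ except with probability at most $\ell e^{-d/8}=o(1)$. Now average over $x$ and the sample. For some $j$, the overall error in $\eta$ is at least $(1-o(1))/(2\sqrt2)$. Since $d=\log_2n$, the claim follows. ■

## 2 Additional Discussion

The sampling law $\mu\propto Z$ and the condition in Eq. 1 come from Fang et al. (2014). Eq. 11 is their label coupling model, with $D$ allowed to vary from point to point, so our lower bounds also hold in that smaller class. Their algorithm further places the mass of $D$ outside $\mathcal Y$, which we do not assume. Their error bound is stated in terms of repeated labels at the same point, and they leave a discriminative solution open.

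Eq. 2 is a discriminative solution, since its walk starts at the query point. The bounds also transfer to their generative target $\pi_y=p(X|Y=y)$. Project Eq. 15 onto the simplex at each point, and let $\hat\pi_y\propto\mu\hat\eta_y$. Normalization gives $p(y)\|\hat\pi_y-\pi_y\|_1\le2\langle1,|\hat\eta_y-\eta_y|\rangle$, so

$$\mathbb E\|\hat\pi_y-\pi_y\|_1\le6\sqrt\Phi/p(y).$$

The closest minimax results on graphs use Sobolev or total variation classes and assume a particular geometry. Sadhanala et al. (2016) treat grids, and Green et al. (2021) treat neighborhood graphs sampled from a domain or manifold. Kirichenko & van Zanten (2018) assume polynomial growth of the eigenvalues and, for classification, uniformly bounded eigenfunctions. The propositions above need no such assumption.

General statistical theory already shows that some affine estimator is nearly minimax for one linear functional over a convex class (Donoho, 1994; Juditsky & Nemirovski, 2009). That theory places no restriction on the signs of the weights. The new content of Proposition 3 is that the weights can always be taken from a stopped random walk, with the error given by Eq. 5. We know of no earlier counterpart of Proposition 7 for general graphs.

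For the overall error under Gaussian noise, Juditsky & Nemirovski (2018) design linear estimators over sets defined by quadratic constraints. Eq. 14 is a variant of their program, and a constant $\beta$ gives a tapered form of Laplacian eigenmaps (Belkin & Niyogi, 2004). With $n$ constraints, their guarantee carries a factor of order at least $\sqrt{\log n}$, because their prior must be shrunk until all the constraints hold. Proposition 2(b) repairs the prior instead, which removes that factor for graphs.

Several tools are borrowed. Stopping rules and their conservation equation are due to Lovász & Winkler (1995), and Wu et al. (2012) use partially absorbing walks for learning. The construction in Proposition 2(a) is an obstacle problem with a Lewy–Stampacchia bound, closely related to the divisible sandpile (Levine & Peres, 2009). Ouyang et al. (2026) use obstacle problems to obtain dimension-free estimates in harmonic analysis. The truncation leading to Eq. 19 follows Bakry et al. (1995). Relating slowly spreading walks to small non-expanding sets, at a logarithmic cost in time, is familiar from Arora et al. (2010). The testing arguments are those of Le Cam and Assouad (see Tsybakov, 2009).

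The results assume that the graph and $\alpha$ are known and that labeled points are drawn from $\mu$. Because the learner is given the whole graph, the lower bounds limit what any amount of unlabeled data can achieve. We do not address estimating the graph or adapting to an unknown $\alpha$, and the constants have not been optimized.

## 3 Additional Examples

Both examples are exact calculations on the nearest-neighbor torus $\mathbb Z_M^d$ with $\alpha=M^{-2}$. We fix $d$ and take $M$ large relative to $\ell$.

### 3.1 Effect of dimension

For $g\in\mathcal G_\delta$, iterating $g\le\alpha+Qg$ and applying Cauchy–Schwarz gives

$$g(x)\le\alpha t+\delta\sqrt{P^{2t}(x,x)/\mu(x)}.$$

For $t\le M^2$, the return probability is $O(t^{-d/2})$. Taking $t=\lceil M^2\ell^{-2/(d+4)}\rceil$ yields $\omega(x)=O(\ell^{-2/(d+4)})$.

Conversely, let $r=\frac13M\ell^{-1/(d+4)}$ and $g(z)=\alpha(r^2-|z-x|^2)_+$, using Euclidean distance on the torus. Since $g\le1$ and $g-Pg\le\alpha$, this is a trap. It also satisfies $\|g\|^2\le(r/M)^4(3r/M)^d\le1/\ell$. Hence $R(x)$ has order $\ell^{-2/(d+4)}$, the classical rate for two derivatives in dimension $d$.

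### 3.2 Effect of the stopping rule

The harmonic solution (Zhu et al., 2003) stops the walk at the first labeled point. Take $d=1$, two classes, $\eta\equiv u$ and any fixed $\ell\ge2$. As $M\to\infty$, the labeled points are distinct from each other and from $x$ with probability tending to one. The walk can then reach only the two labeled points flanking $x$.

These two labels agree with probability $1/2$, in which case the prediction is a point mass. The same happens for the solution of Fang et al. (2014), whose constraints force the other class to have zero mass between those two points. Both methods therefore have error at least $1/2-o(1)$, however large $\ell$ is. An optimal rule has error $O(\ell^{-2/5})$, so the choice of where to stop is essential to Proposition 3.
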